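\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lm}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[dfn]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\con}[1]{\overset{#1}{\frown}_q}
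\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator*{\wlim}{w-lim}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Processes in $q$-Wigner Chaos and the Sixth Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $0<|q|<1$. We prove a Sixth Moment Theorem for infinite families of selfadjoint variables, such as the increments of a process, in a fixed finite sum of $q$-Wigner chaoses. If their joint moments of order at most six converge to those of a mixed $Q$-Gaussian system with infinitely many variables of each type, then all joint moments converge, each variable is asymptotically a single multiple integral with vanishing contractions, and $Q$ has the form $(q^{n_an_b})$. The number and the parities of the orders are arbitrary, and six is optimal. For $q=0$ and $q=1$, no number of moments works for all finite sums. For uniformly bounded families with infinite chaos expansions that keep a fixed share of their variance in bounded orders, eight moments force convergence to a $p$-Gaussian system, and the same description holds up to unitary conjugation. The key step identifies all limits of finite $q$-Wigner chaos with the chaos of one mixed Gaussian system, whose matrix is $(q^{mn})_{m,n\ge1}$.
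\end{abstract}

\maketitle

\section{Introduction}

Every square integrable functional of Brownian motion is an orthogonal sum of multiple Wiener--It\^o integrals, and the integrals of order $n$ make up the {\bf $n$th Wiener chaos}. Nualart and Peccati \cite{NP05} discovered that a normalized sequence in one chaos is asymptotically Gaussian as soon as its fourth moment tends to $3$, and that this happens exactly when the contractions of its kernels tend to zero. Kemp, Nourdin, Peccati and Speicher \cite{KNPS} proved the corresponding theorem for free Brownian motion and the semicircle law.

The $q$-Brownian motions of Bo\.zejko and Speicher \cite{BS91} join the free case $q=0$ to the classical case $q=1$. For $|q|<1$ the process generates a tracial von Neumann algebra $(\Gamma_q,\tau)$. Each kernel $f\in L^2(\R_+^n)$ has a multiple integral $I_q(f)\in\Gamma_q$, which is selfadjoint exactly when $f$ is mirror symmetric. These integrals form the {\bf $n$th $q$-Wigner chaos} $\Gamma_q^n$. We write $\Gamma_q^{\le d}=\Gamma_q^0+\dots+\Gamma_q^d$, and $P_n$, $P_{\le d}$ for the corresponding orthogonal projections. The central limits in this setting belong to the following class.

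\begin{dfn}\label{def.system}
Let $Q=(Q_{ab})$ be a symmetric matrix with entries in $[-1,1]$. A {\bf $Q$-Gaussian system} is a selfadjoint family $(Z_{a,j})$, with $j$ running over all of $\N$ for each type $a$, whose moments are
\begin{equation}\label{eq.moments}
\tau[Z_{a_1,j_1}\cdots Z_{a_s,j_s}]=\sum_{\pi}\ \prod_{\substack{\{u,v\},\{u',v'\}\in\pi\\ u<u'<v<v'}}Q_{a_ua_{u'}}.
\end{equation}
The sum is over the pairings of $\{1,\dots,s\}$ that only pair equal indices $(a,j)$. If there is one type and $Q=(p)$, we speak of a {\bf $p$-Gaussian system}. We denote by $(S_{n,j})_{n,j\in\N}$ the system with $Q_{mn}=q^{mn}$.
\end{dfn}

For example, the normalized increments of $p$-Brownian motion over disjoint intervals form a $p$-Gaussian system.

Deya, Noreddine and Nourdin \cite{DNN} proved a Fourth Moment Theorem in $\Gamma_q^n$ for $q\ge0$ and fully symmetric kernels. The limit is $q^{n^2}$-Gaussian, and the joint limits for several orders are described by the $S_{n,j}$. Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS25} went beyond a single chaos by treating sums of two Wiener integrals of opposite parity. Kemp and Miyagawa then obtained the free version and the following $q$-version.

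\begin{thm}[Kemp, Miyagawa, \cite{KM}]\label{thm.KM}
Let $0\le q<1$ and let $m+n$ be odd. Let $f_k\in L^2(\R_+^m)$ and $g_k\in L^2(\R_+^n)$ be fully symmetric, with $\|I_q(f_k)\|_2\to\sigma$ and $\|I_q(g_k)\|_2\to\sigma'$. Put $X_k=I_q(f_k)+I_q(g_k)$ and $Z=\sigma S_{m,1}+\sigma'S_{n,1}$. The following are equivalent.
\begin{enumerate}
\item $\tau[X_k^4]\to\tau[Z^4]$.
\item All nontrivial self-contractions of $f_k$ and of $g_k$ tend to zero.
\item $X_k$ converges in distribution to $Z$.
\end{enumerate}
\end{thm}

More recently, Chen and Li \cite{CL} gave rates for two free chaoses of opposite parity, and Zhao \cite[Corollary 17.10]{Zhao} treated one chaos with fully symmetric kernels for a range of negative $q$.

Kemp and Miyagawa single out general finite chaos expansions as the natural question. For one random variable, no fixed number of moments can serve all such expansions, and when $q=0$ or $q=1$ the same is true for processes (Remark \ref{rem.sharp}). We show that for $0<|q|<1$ the question has a sharp positive answer for processes. The reason is that the remaining increments of a process detect, through crossings, the order of chaos of any given increment.

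\subsection{Main Results}

From now on $0<|q|<1$, and convergence in distribution means convergence of all joint moments as $k\to\infty$. A family of mirror symmetric kernels $f_k^i\in L^2(\R_+^{n_i})$ satisfies the {\bf contraction condition} if, for all $i$ and $i'$,
\[
\tau[I_q(f_k^i)I_q(f_k^{i'})]\to\delta_{ii'},\qquad f_k^i\con{l}f_k^i\to0\quad(1\le l\le n_i-1).
\]
The $q$-contractions $\con{l}$ are recalled in Section \ref{sec.chaos}. On fully symmetric kernels they are nonzero multiples of the usual contractions.

\begin{thm}[Sixth Moment Theorem]\label{thm.six}
Let $Q$ be a symmetric $r\times r$ matrix with entries in $[-1,1]$, and let $d\in\N$. Let $X_k^{a,j}\in\Gamma_q^{\le d}$ be selfadjoint, for $1\le a\le r$ and $j,k\in\N$. The following are equivalent.
\begin{enumerate}
\item The joint moments of $(X_k^{a,j})_{a,j}$ of order at most $6$ converge to those of a $Q$-Gaussian system.
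\item There are integers $n_a\ge1$ with $Q_{ab}=q^{n_an_b}$, and kernels $f_k^{a,j}\in L^2(\R_+^{n_a})$ satisfying the contraction condition, such that $\|X_k^{a,j}-I_q(f_k^{a,j})\|_2\to0$ for all $a,j$.
\item $(X_k^{a,j})_{a,j}$ converges in distribution to a $Q$-Gaussian system.
\end{enumerate}
The number $6$ cannot be replaced by $5$.
\end{thm}

In particular, suppose that selfadjoint processes in $\Gamma_q^{\le d}$, started at $0$, have mixed moments of order at most six that converge to those of $p$-Brownian motion. Then all their mixed moments converge, and $p=q^{n^2}$ for some $n\le d$. To see this, apply the theorem to the normalized increments along any sequence $0=t_0<t_1<\cdots$.

The next result concerns limits of the kind found in Theorem \ref{thm.KM}, with any number of orders of any parities.

\begin{thm}\label{thm.sums}
Let $0<q<1$. Let $N\subset\N$ have $r$ elements, let $\sigma_n>0$ with $\sum_{n\in N}\sigma_n^2=1$, and put $Z_j=\sum_{n\in N}\sigma_nS_{n,j}$. For selfadjoint $X_k^j\in\Gamma_q^{\le d}$, where $j,k\in\N$, the following are equivalent.
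\begin{enumerate}
\item The joint moments of $(X_k^j)_j$ of order at most $12r-6$ converge to those of $(Z_j)_j$.
\item There are kernels $f_k^{n,j}\in L^2(\R_+^n)$ satisfying the contraction condition such that $\|X_k^j-\sum_{n\in N}\sigma_nI_q(f_k^{n,j})\|_2\to0$ for all $j$.
\item $(X_k^j)_j$ converges in distribution to $(Z_j)_j$.
\end{enumerate}
\end{thm}

Infinite chaos expansions allow a new operation, conjugation by a unitary, which mixes the orders and preserves distributions. For $p$-Gaussian limits this is the only new possibility, provided that some fixed share of the variance, however small, stays in bounded orders.

\begin{thm}\label{thm.eight}
Let $p\in[-1,1]$, and let $X_k^j\in\Gamma_q$ be selfadjoint, for $j,k\in\N$. Assume that, for some $d$,
\begin{equation}\label{eq.noescape}
\sup_j\limsup_{k\to\infty}\|X_k^j\|<\infty,\qquad \inf_j\liminf_{k\to\infty}\|P_{\le d}X_k^j\|_2>0.
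\end{equation}
The following are equivalent.
\begin{enumerate}
\item The joint moments of $(X_k^j)_j$ of order at most $8$ converge to those of a $p$-Gaussian system.
\item There are an integer $n\ge1$ with $p=q^{n^2}$, unitaries $U_k\in\Gamma_q$, and kernels $f_k^j\in L^2(\R_+^n)$ satisfying the contraction condition, such that $\|X_k^j-U_kI_q(f_k^j)U_k^*\|_2\to0$ for all $j$.
\item $(X_k^j)_j$ converges in distribution to a $p$-Gaussian system.
\end{enumerate}
If $p=q$ and, in addition,
\begin{equation}\label{eq.tight}
\lim_{d\to\infty}\sup_j\limsup_{k\to\infty}\|X_k^j-P_{\le d}X_k^j\|_2=0,
\end{equation}
then moments of order at most $4$ suffice in {\rm(1)}.
\end{thm}

Condition \eqref{eq.tight} is a uniform version of the usual tail condition in chaotic central limit theorems \cite[Theorem 6.3.1]{NP12}.

All three theorems rest on a description of every limit of finite $q$-Wigner chaos. Let $\cC_n$ be the $L^2$-closed span of the Wick products $\wick{S_{n_1,j_1}\cdots S_{n_s,j_s}}$ with $n_1+\dots+n_s=n$. We will see that $\cC_n$ consists of bounded operators.

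\begin{thm}\label{thm.limits}
{\rm(a)} Let $N_1,\dots,N_r$ be finite sets of nonnegative integers. The limits in distribution of selfadjoint $r$-tuples with $i$th entry in $\sum_{n\in N_i}\Gamma_q^n$ are exactly the distributions of selfadjoint $r$-tuples with $i$th entry in $\sum_{n\in N_i}\cC_n$.

{\rm(b)} Let $(Z_j)_{j\in\N}$ be a limit in distribution of selfadjoint families in $\Gamma_q^{\le d}$. Suppose that its distribution is invariant under orthogonal transformations of finitely many coordinates, and that $\tau[Z_1^2]=\tau[Z_1^2Z_2^2]=1$. Then it is distributed as $(\sum_{n=1}^d\sigma_nS_{n,j})_j$ for some $\sigma_n\ge0$.
\end{thm}

The invariance in (b) holds whenever the moments are given by a weight on pairings, as for the generalized Brownian motions of \cite{BS96}. Among such processes with uncorrelated squared increments, the mixtures that appear in \cite{DNN,KM} are therefore the only limits.

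The link between Theorem \ref{thm.limits} and the moment theorems is one identity. Let $T_\rho=\sum_n\rho^nP_n$. If $x_j$ are centered orthonormal limit variables of bounded order with uncorrelated squares, then, along an ultrafilter,
\begin{equation}\label{eq.key}
\wlim_{j}\,x_jbx_j=\sum_n\sigma_n^2\,T_{q^n}b,\qquad \sigma_n=\lim_j\|P_nx_j\|_2,
\end{equation}
for every $b$ of finite order. Joint moments control the left side, and the right side distinguishes orders of chaos.

\begin{rem}
\begin{enumerate}
\item Limits of bounded order Wiener chaos were described by Herry, Malicet and Poly \cite{HMP}; see also \cite{Ass}. The use of covariances of squares to detect independence goes back to work including \cite{NR}. Our decomposition into primitive elements is modelled on the theory of graded Hopf algebras \cite{MM}.
\item For an orthonormal sequence in the first chaos, \eqref{eq.key} goes back to \cite{BKS97}. Ding and Yang \cite{DY} use a norm version, and the ideals generated by the $P_n$, to show that the algebras $\Gamma_q$ are pairwise non-isomorphic. That is the closest earlier work to Section \ref{sec.infinite}. It concerns exact isomorphisms, whereas here finitely many moments are prescribed asymptotically and every $q^{n^2}$ occurs.
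\item Some hypothesis like \eqref{eq.noescape} is needed. For every $|p|<1$, a $p$-Gaussian system is a limit of matrices \cite{Sni}, and the $\mathrm{II}_1$ factor $\Gamma_q$ contains all matrix algebras. We do not know whether the numbers $12r-6$ (for $r\ge2$) and $8$ are optimal, and the proofs give no rates.
\end{enumerate}
\end{rem}

\section{Preliminaries}

\subsection{$q$-Wigner chaos}\label{sec.chaos}
The facts in this subsection can be found in \cite{BKS97,Boz,Nou,KM}. Let $H=L^2(\R_+)$ and identify $H^{\otimes n}$ with $L^2(\R_+^n)$. The $q$-Fock space $\cF=\C\Omega\oplus\bigoplus_{n\ge1}H^{\otimes n}$ has the inner product
\[
\ip{h_1\otimes\dots\otimes h_n}{h'_1\otimes\dots\otimes h'_n}=\sum_{\pi\in\mathfrak S_n}q^{\mathrm{inv}(\pi)}\prod_i\ip{h_i}{h'_{\pi(i)}},
\]
linear in the first variable. We write $\|\cdot\|_2$ for its norm, which on each $H^{\otimes n}$ is equivalent to the usual one, and $\|\cdot\|$ for operator norms. The map $X\mapsto X\Omega$ identifies $L^2(\Gamma_q,\tau)$ with $\cF$ and $I_q(f)$ with $f$. The adjoint corresponds to the antiunitary $f^*(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$, and $f$ is mirror symmetric if $f=f^*$.

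We reserve $\otimes$ for concatenation in $\cF$, and write $\boxtimes$ for the Hilbert space tensor product. For $f\in H^{\otimes n}$ put $c(f)\xi=f\otimes\xi$ and $c_R(f)\xi=\xi\otimes f$. With $C_q=\prod_{i\ge1}(1-|q|^i)^{-1}$, Bo\.zejko's inequalities state that
\begin{gather}
\text{concatenation } H^{\otimes n}\boxtimes\cF\to\cF\text{ has norm at most }C_q^{1/2},\label{eq.row}\\
\|I_q(f)\|\le C_q^{3/2}(n+1)\|f\|_2.\label{eq.haagerup}
\end{gather}
The adjoint of concatenation $H^{\otimes i}\boxtimes H^{\otimes(n-i)}\to H^{\otimes n}$ is
\begin{equation}\label{eq.delta}
\Delta_i(h_1\otimes\dots\otimes h_n)=\sum_{|J|=i}q^{\#\{(u,v)\,:\,u<v,\ u\notin J,\ v\in J\}}\,h_J\boxtimes h_{J^c},
\end{equation}
where $h_J$ is the ordered concatenation of the $h_u$ with $u\in J$. We abbreviate $\Delta_if=\sum f'\boxtimes f''$ and indicate under the sum which $\Delta_i$ is meant. For $f\in H^{\otimes m}$ and $g\in H^{\otimes n}$, the Wick formula and the product formula read
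\begin{gather}
I_q(f)=\sum_{i=0}^m\sum_{\Delta_if}c(f')\,c((f'')^*)^*,\label{eq.wick}\\
I_q(f)I_q(g)=\sum_{l=0}^{m\wedge n}I_q(f\con{l}g),\qquad f\con{l}g=\sum_{\Delta_{m-l}f,\ \Delta_lg}\ip{f''}{(g')^*}\,f'\otimes g''.\label{eq.product}
\end{gather}

\subsection{Mixed Gaussians}\label{sec.mixed}
Let $(q_{ii'})$ be any symmetric matrix with entries in $[-1,1]$. Bo\.zejko and Speicher \cite{BS94} constructed operators on a pre-Hilbert space with
\[
c_i^*c_{i'}=\delta_{ii'}+q_{ii'}c_{i'}c_i^*,\qquad c_i^*\Omega=0.
\]
These relations imply that the vacuum moments of $Z_i=c_i+c_i^*$ are sums over pairings, with a factor $q_{ii'}$ for each crossing, as in \eqref{eq.moments}. In particular, this moment functional is positive. Wick products are the polynomials defined by
\[
\wick{Z_iZ_{i_1}\cdots Z_{i_s}}=Z_i\,\wick{Z_{i_1}\cdots Z_{i_s}}-\sum_{l=1}^s\delta_{ii_l}\,q_{ii_1}\cdots q_{ii_{l-1}}\,\wick{Z_{i_1}\cdots\widehat{Z_{i_l}}\cdots Z_{i_s}},
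\]
so that $\wick{Z_{i_1}\cdots Z_{i_s}}\,\Omega=c_{i_1}\cdots c_{i_s}\Omega$. The adjoint of a Wick product is the reversed one. By induction from the recursion, the expectation of a product of Wick products is the sum over those pairings that have no pair inside a single factor.

We also record a consequence of \eqref{eq.moments}. If the polynomials $A$ and $B$ do not involve $Z_{1,j}$, then
\begin{equation}\label{eq.sandwich}
\tau[A\,Z_{1,j}BZ_{1,j}]=\lambda\,\tau[AB]
\end{equation}
whenever $(B,\lambda)$ is one of
\[
(1,\ 1),\qquad (Z_{a,i},\ Q_{1a}),\qquad (Z_{a,i}Z_{a,i'}-\delta_{ii'},\ Q_{1a}^2).
\]
Indeed, the two letters $Z_{1,j}$ must be paired, and in each surviving pairing every letter of $B$ crosses this pair.

\subsection{Ultrapowers}\label{sec.ultra}
Let $\omega$ be a free ultrafilter on $\N$. Let $\cF^\omega$ be the Hilbert space ultrapower of $\cF$, and let $\cM$ be the tracial ultrapower of $\Gamma_q$, so that $L^2(\cM)\subset\cF^\omega$. Put
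\[
\cG_n=(H^{\otimes n})^\omega,\qquad \cG_{\le d}=\sum_{n\le d}\cG_n,\qquad \cA=\bigcup_d\cG_{\le d},\qquad \cG=\overline{\cA}\subset\cF^\omega.
\]
By \eqref{eq.haagerup} and \eqref{eq.product}, $\cA$ is a $*$-subalgebra of $\cM$, and the operator norm and $L^2$-norm are equivalent on each $\cG_{\le d}$. For $f=(f_k)\in\cG_n$, the operators $c(f)$, $c_R(f)$ and left multiplication by $f$ act coordinatewise on all of $\cF^\omega$. We keep the notation $P_n$ for the projection onto $\cG_n$.

For $0<|\rho|<1$, the ultrapower of $T_\rho$, again written $T_\rho$, equals $\rho^n$ on $\cG_n$ and vanishes on $\cG^\perp$. By \eqref{eq.haagerup} and duality, $\|P_nb\|\le C_q^3(n+1)^2\|b\|_1$ for $b\in\cM$. Hence
\begin{equation}\label{eq.ultracontr}
\|T_\rho b\|\le C(q,\rho)\|b\|_1,\qquad \lim_{m\to\infty}\|T_\rho^mb-\tau(b)1\|=0.
\end{equation}
This subsection and Proposition \ref{prop.structure} apply equally to ultrafilters on other index sets.

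\section{Proof for the limit distributions}

For $f\in H^{\otimes n}$, let $\varepsilon(f)$ be the supremum of $|\ip{f}{a\otimes b}|$ over $0<i<n$ and unit vectors $a\in H^{\otimes i}$, $b\in H^{\otimes(n-i)}$. For $n=1$ put $\varepsilon(f)=0$. The key lemma says that a kernel with small $\varepsilon(f)$ behaves like a single particle of weight $n$.

\begin{lm}\label{lm.estimates}
Let $f\in H^{\otimes m}$ and $g\in H^{\otimes n}$ have norm at most $1$, where $m,n\ge1$. With $C$ depending only on $q,m,n$:
\begin{enumerate}
\item $\|I_q(f)-c(f)-c(f^*)^*\|\le C\varepsilon(f)$.
\item $\|c(f)^*c(g)-\ip{g}{f}-q^{mn}c(g)c(f)^*\|\le C(\varepsilon(f)+\varepsilon(g))$.
\item $\|[c(f)^*,c_R(g)]P_s\|\le C|q|^s$ for $s\ge m$.
\end{enumerate}
Moreover, a bounded sequence of mirror symmetric $f_k\in H^{\otimes m}$ satisfies $\varepsilon(f_k)\to0$ if and only if $f_k\con{l}f_k\to0$ for $1\le l\le m-1$. The same holds along an ultrafilter.
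\end{lm}

\begin{proof}
Let $\eta=\sum_\alpha\mu_\alpha a_\alpha\boxtimes b_\alpha$ be the Schmidt decomposition of a vector in $H^{\otimes i}\boxtimes H^{\otimes l}$, and put $\|\eta\|_{\rm op}=\max_\alpha\mu_\alpha$. By \eqref{eq.row}, the rows $[c(a_\alpha)]_\alpha$ and $[c(b_\alpha^*)]_\alpha$ have norm at most $C_q^{1/2}$. This gives Nou's estimate \cite{Nou}
\begin{equation}\label{eq.nou}
\Big\|\sum_\alpha\mu_\alpha c(a_\alpha)c(b_\alpha^*)^*\Big\|\le C_q\|\eta\|_{\rm op},
\end{equation}
which also holds with $c_R(a_\alpha)$ in place of $c(a_\alpha)$. Since $\varepsilon(f)=\max_{0<i<m}\|\Delta_if\|_{\rm op}$, part (1) follows from \eqref{eq.wick}.

The operator $c(f)^*$ applies $\Delta_m$ and pairs the first leg with $f$. Apply \eqref{eq.delta} to $g\otimes\xi$ and to $\xi\otimes g$, where $\xi\in H^{\otimes s}$, and sort the subsets $J$ by the number $i$ of letters taken from $g$. We obtain
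\begin{align*}
c(f)^*c(g)\xi&=\sum_{i=0}^{m\wedge n}q^{(m-i)(n-i)}\sum_{\Delta_if,\ \Delta_ig}\ip{g'}{f'}\,c(g'')c(f'')^*\xi,\\
c(f)^*c_R(g)\xi&=\sum_{i=0}^{m\wedge n}q^{i(s-m+i)}\sum_{\Delta_{m-i}f,\ \Delta_ig}\ip{g'}{f''}\,c_R(g'')c(f')^*\xi.
\end{align*}
In the first line, the term $i=0$ is $q^{mn}c(g)c(f)^*$, and the term $i=m=n$, if present, is $\ip{g}{f}$. By \eqref{eq.nou}, any other term has norm at most $C_q\|\Delta_if\|_{\rm op}\|\Delta_ig\|_{\rm op}$, with $0<i<m$ or $0<i<n$. This proves (2). In the second line, the term $i=0$ is $c_R(g)c(f)^*$ and the others are $O(|q|^s)$. This proves (3).

Finally, let $f=f^*$ and let $\Delta_{m-l}f=\sum\mu_\alpha a_\alpha\boxtimes b_\alpha$ be a Schmidt decomposition. Then $\Delta_lf=\sum\mu_\alpha b_\alpha^*\boxtimes a_\alpha^*$, so $f\con{l}f=\sum\mu_\alpha^2\,a_\alpha\otimes a_\alpha^*$. Its squared norm is comparable to $\sum\mu_\alpha^4$, which lies between $\max\mu_\alpha^4$ and $C_q\|f\|_2^2\max\mu_\alpha^2$.
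\end{proof}

For $n\ge1$, call $e\in\cG_n$ {\bf primitive} if it is orthogonal to $a\otimes b$ for all $a\in\cG_i$, $b\in\cG_{n-i}$ and $0<i<n$. Equivalently, $\lim_\omega\varepsilon(e_k)=0$. The primitives form a closed $*$-invariant subspace $\cP_n$. By Lemma \ref{lm.estimates}, a selfadjoint element of $\cG_n$ is primitive exactly when its nontrivial self-contractions vanish. A {\bf word} is a concatenation of primitives.

\begin{prop}\label{prop.structure}
For $e\in\cP_m$ and $e'\in\cP_n$ we have, as operators on $\cF^\omega$,
\begin{equation}\label{eq.ccr}
e=c(e)+c(e^*)^*,\qquad c(e)^*c(e')=\ip{e'}{e}+q^{mn}c(e')c(e)^*.
\end{equation}
Consequently, an orthonormal family of selfadjoint primitives $e_i\in\cP_{n_i}$ is mixed Gaussian with $q_{ii'}=q^{n_in_{i'}}$, and its words are its Wick products. The words of degree $n$ span a dense subspace of $\cG_n$, and polynomials in primitives are norm dense in $\cA$.
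\end{prop}

\begin{proof}
The relations are the limits of Lemma \ref{lm.estimates}(1) and (2). Together with $c(e)^*\Omega=0$, they give the second assertion by Section \ref{sec.mixed}. By definition, $\cG_n\ominus\cP_n$ is the closed span of concatenations of vectors of lower degree. Density of the span of words follows by induction and \eqref{eq.row}. Each word is a polynomial in primitives, because $e\otimes v=ev-c(e^*)^*v$. Norm density now follows from \eqref{eq.haagerup}.
\end{proof}

For a real orthonormal family $(h_{j,l})$ in $H$, consider
\begin{equation}\label{eq.example}
f_k^{n,j}=\frac1{\sqrt k}\sum_{l=1}^k\frac{h_{j,l}^{\otimes n}}{\|h_{j,l}^{\otimes n}\|_2}.
\end{equation}
These kernels are orthonormal, and $\varepsilon(f_k^{n,j})=O(k^{-1/2})$ by \eqref{eq.delta}. So they satisfy the contraction condition, and every $\cP_n$ is infinite dimensional.

\begin{proof}[Proof of Theorem \ref{thm.limits}{\rm(a)}]
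Choose an infinite selfadjoint orthonormal sequence $(e_{n,j})_j$ in each $\cP_n$. By Proposition \ref{prop.structure}, $S_{n,j}\mapsto e_{n,j}$ defines a trace preserving embedding into $\cM$. It identifies $\cC_n$ with the closed span of the words of degree $n$ in these letters. In particular, $\cC_n$ consists of bounded operators.

A selfadjoint tuple with entries in $\sum_{n\in N_i}\cC_n$ is therefore represented by a bounded sequence of selfadjoint tuples with entries in $\sum_{n\in N_i}\Gamma_q^n$. Their moments converge along $\omega$. There are countably many moments, so they converge along a subsequence.

Conversely, a sequence of such tuples that converges in distribution is bounded in $L^2$. It defines a tuple with entries in $\sum_{n\in N_i}\cG_n$ that has the limit distribution. These entries lie in the closed span of the words in countably many primitives, and we may choose the $e_{n,j}$ so that their closed span contains those primitives.
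\end{proof}

Proposition \ref{prop.structure} also proves (2)$\Rightarrow$(3) in Theorems \ref{thm.six}, \ref{thm.sums} and \ref{thm.eight}. Indeed, kernels satisfying the contraction condition define orthonormal selfadjoint primitives, so each joint moment has the required limit along every $\omega$. As (3)$\Rightarrow$(1) is trivial, it remains to prove (1)$\Rightarrow$(2).

\section{Proof for finite chaos expansions}\label{sec.finite}

After the limit in $k$, our family is a sequence in $\cM$ indexed by $j$. We study it by taking a second limit. A tilde marks the objects above for the ultrafilter on $\N^2$ given by $\lim_{j\to\omega}\lim_{k\to\omega}$. Thus $\wt\cM=\cM^\omega$ and $\wt\cG_n=(\cG_n)^\omega$. The original objects sit inside as constant sequences, and $\cP_n\subset\wt\cP_n$. The conditional expectation $E\colon\wt\cM\to\cM$ is the weak limit in $j$ along $\omega$, and it maps $\wt\cG_n$ onto $\cG_n$. Define
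\begin{gather*}
\cW_n=\{w\in\wt\cG_n: c(e)^*w=0\text{ for all }e\in\cP_m,\ m\ge1\},\qquad \cW=\bigoplus_{n\ge0}\cW_n,\\
\cL_n=\{w\in\cW_n: w^*\in\cW_n\}.
\end{gather*}
In particular $\cW_0=\cL_0=\C\Omega$. We begin with a Wold decomposition.

\begin{lm}\label{lm.wold}
\begin{enumerate}
\item For $z\in\cA$ and $w\in\cW_n$ we have $zw=z\otimes w$, and $z\boxtimes w\mapsto zw$ extends to a unitary $\cG\boxtimes\cW\to\wt\cG$. For homogeneous $w,w'\in\cW$ we have $E(w(w')^*)=\ip{w}{w'}1$.
\item If $t\in\cL_m$ and $t'\in\cL_n$ are selfadjoint, with $m,n\ge1$, then $E(tbt')=\ip{t}{t'}T_{q^m}b$ for $b\in\cA$.
\item $\wt\cG_n\ominus\cL_n$ lies in the closed span of the spaces $\cA\cL_m\cA$ with $m<n$.
\end{enumerate}
\end{lm}

\begin{proof}
(1) Let $v,v'$ be words with letters in the $\cP_m$. Moving annihilation operators to the right by \eqref{eq.ccr} gives $\ip{v\otimes w}{v'\otimes w'}=\ip{v}{v'}\ip{w}{w'}$. Hence $z\boxtimes w\mapsto z\otimes w$ is an isometry, and it intertwines $c(e)\boxtimes1$ and $c(e)^*\boxtimes1$ with $c(e)$ and $c(e)^*$. It is onto by induction on the degree, since $\wt\cG_n\ominus\cW_n$ is the closed span of the spaces $c(e)\wt\cG_{n-m}$ with $e\in\cP_m$. By Proposition \ref{prop.structure} it intertwines left multiplication by $\cA$, which gives $zw=z\otimes w$. Finally, $E(w(w')^*)$ belongs to $\cA$, and for $a\in\cA$,
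\[
\tau[aE(w(w')^*)]=\ip{aw}{w'}=\tau(a)\ip{w}{w'}.
\]

(2) For $e\in\cP_l$ and $\xi\in\wt\cG_m$, the relations \eqref{eq.ccr} give
\[
c(e)^*(\xi\otimes\eta)=(c(e)^*\xi)\otimes\eta+q^{lm}\,\xi\otimes c(e)^*\eta,
\]
first for words $\xi$ and then by density. Taking adjoints in (1), we have $tb=t\otimes b$ and $\ip{t\otimes b}{t'}=\tau(b)\ip{t}{t'}$ for $b\in\cA$. So for a word $a\in\cG_l$,
\[
\ip{E(tbt')}{a}=\ip{t\otimes b}{a\otimes t'}=q^{lm}\ip{t\otimes c(a)^*b}{t'}=q^{lm}\ip{b}{a}\ip{t}{t'}.
\]

(3) The space $\wt\cG_n\ominus\cL_n$ is the closed span of the vectors $c(e)\xi=e\xi-c(e^*)^*\xi$ and their adjoints, where $e\in\cP_m$ and $\xi\in\wt\cG_{n-m}$. Both $\xi$ and $c(e^*)^*\xi$ have degree less than $n$, so induction applies.
\end{proof}

For a bounded selfadjoint sequence $(x_j)$ in $\cM$, we always write
\[
y=(x_j)_j\in\wt\cM,\qquad \Phi(b)=E(yby)=\wlim_{j\to\omega}x_jbx_j.
\]
The next lemma contains the identity \eqref{eq.key}.

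\begin{lm}\label{lm.key}
Suppose that $x_j\in\cG_{\le d}$, $\tau(y)=0$ and $E(y^2)=1$. Then $y=\sum_{n=1}^dg_n$ with selfadjoint $g_n\in\cL_n$. With $\sigma_n=\|g_n\|_2$, we have $\Phi=\sum_n\sigma_n^2T_{q^n}$ on $\cA$.
\end{lm}

\begin{proof}
Take a homogeneous orthonormal basis $(w_\beta)$ of $\cW$. By Lemma \ref{lm.wold}(1), $y=\sum_\beta z_\beta w_\beta$ with $z_\beta\in\cG_{\le d}$, and
\[
1=E(yy^*)=\sum_\beta z_\beta z_\beta^*.
\]
Let $D$ be the largest degree occurring in any $z_\beta$, and put $v_\beta=P_Dz_\beta$. The component of degree $2D$ of the right side is $\sum v_\beta\otimes v_\beta^*$. Concatenation is bounded below on $\cG_D\boxtimes\cG_D$, by equivalence of norms in degrees $D$ and $2D$. Since
\[
\Big\|\sum_\beta v_\beta\boxtimes v_\beta^*\Big\|_2^2=\sum_{\beta,\gamma}|\ip{v_\beta}{v_\gamma}|^2>0,
\]
this component is nonzero. Thus $D=0$ and $y\in\cW$. The homogeneous components of $y$ are selfadjoint, so they lie in the $\cL_n$. Now apply Lemma \ref{lm.wold}(2).
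\end{proof}

We next express the moment hypotheses in terms of $\Phi$.

\begin{lm}\label{lm.moments}
Let $(x^{a,j})$ be a bounded selfadjoint family in $\cM$ with the moments of a $Q$-Gaussian system up to order $L$. Put $x_j=x^{1,j}$ and $p=Q_{11}$, and let $x=x^{a,i}$.
\begin{enumerate}
\item If $L\ge4$, then $E(y)=0$, $\Phi(1)=1$ and $\ip{\Phi(x)}{x}=Q_{1a}$.
\item If $L\ge6$, then $\Phi(x)=Q_{1a}x$ and $\ip{\Phi(x^2-1)}{x^2-1}=Q_{1a}^2\|x^2-1\|_2^2$.
\item If $L\ge8$, then $\Phi(x_ix_{i'})=p^2x_ix_{i'}$ for $i\ne i'$.
\item If $L\ge6$, if $\Phi=T_\rho$ on $\cA$ with $0<|\rho|<1$, and if $x\in\cG_m$, then $x\in\cP_m$.
\end{enumerate}
\end{lm}

\begin{proof}
The $x_j$ are orthonormal, so $E(y)=0$. Take $(B,\lambda)$ as in \eqref{eq.sandwich}, evaluated at our family, and put $v_j=x_jBx_j-\lambda B$ for those $j$ that do not occur in $B$. If $2\deg B+2\le L$, then $\ip{v_j}{B}=0$ by \eqref{eq.sandwich}, and so $\ip{\Phi(B)}{B}=\lambda\|B\|_2^2$. If $2\deg B+4\le L$, then the $v_j$ are pairwise orthogonal, by \eqref{eq.sandwich} with $A=v_{j'}^*$. Being bounded, they tend weakly to zero, and so $\Phi(B)=\lambda B$. This proves (1)--(3).

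In (4), we have $m\ge1$ because $x$ is centered, and $Q_{1a}=\rho^m$ by (2). The product formula gives $x^2-1=\sum_{l=0}^{m-1}x\con{l}x$. The second identity in (2) becomes
\[
\sum_{l=1}^{m-1}\big(\rho^{2m-2l}-\rho^{2m}\big)\|x\con{l}x\|_2^2=0.
\]
All coefficients are positive, so the contractions vanish.
\end{proof}

\begin{prop}\label{prop.six}
Let $x^{a,j}\in\cG_{\le d}$ be selfadjoint, with the moments of a $Q$-Gaussian system up to order $6$. Then there are $n_a\ge1$ such that $x^{a,j}\in\cP_{n_a}$ for all $j$, and $Q_{ab}=q^{n_an_b}$.
\end{prop}

\begin{proof}
Put $x_j=x^{1,j}$ and $p=Q_{11}$. Lemma \ref{lm.key} applies by Lemma \ref{lm.moments}(1). Let
\[
N=\{n:\sigma_n>0\},\qquad \varphi(s)=\sum_{n\in N}\sigma_n^2s^n.
\]
Then $\Phi$ acts on $\cG_m$ as the scalar $\varphi(q^m)$. Since $\Phi(x_j)=px_j$,
\begin{equation}\label{eq.roots}
\varphi(q^m)=p\qquad(m\in N).
\end{equation}
We claim that $N$ has one element. This is clear if $q>0$, because $\varphi$ is strictly increasing on $[0,\infty)$. It is also clear if all elements of $N$ are odd, because then $\varphi$ is strictly increasing on $\R$.

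Suppose that $q<0$ and that $N$ contains an even number $n_0$. By \eqref{eq.roots} it is the only one, and $p=\varphi(q^{n_0})>0$. The polynomial $\varphi(-s)-p$ has exactly one positive coefficient, so it has at most two positive roots by Descartes' rule of signs. Hence $|N|\le3$. By \eqref{eq.roots}, the real symmetric matrix $K=(\sigma_m\sigma_nq^{mn})_{m,n\in N}$ has the eigenvalue $p$, with eigenvector $(\sigma_n)$.

For distinct $i,j,l$ we have $\tau[x_ix_jx_lx_ix_jx_l]=p^3$. Let $l\to\omega$ and then $j\to\omega$. Since $(P_mx_i)g_{m'}$ is homogeneous of degree $m+m'$, Lemma \ref{lm.wold} gives
\begin{align*}
p^3=\sum_n\sigma_n^2\,\tau[x_iy\,T_{q^n}(x_iy)]
&=\sum_{n,m,m'}\sigma_n^2q^{n(m+m')}\,\tau[x_i\,y\,(P_mx_i)\,g_{m'}]\\
&=\sum_{n,m,m'}\sigma_n^2\sigma_{m'}^2\,q^{nm+nm'+mm'}\|P_mx_i\|_2^2.
\end{align*}
Letting $i\to\omega$, we get $\Tr K^3=p^3$. There are at most two other eigenvalues of $K$, and their cubes add up to zero, so their sum is zero. Therefore
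\[
0=\Tr K-\varphi(q^{n_0})=\sum_{n\in N,\ n\text{ odd}}\sigma_n^2\big(q^{n^2}-q^{nn_0}\big).
\]
Each term is negative, so $N=\{n_0\}$. This proves the claim.

Thus $\Phi=T_\rho$ on $\cA$, with $\rho=q^n$ for some $n\ge1$. By Lemma \ref{lm.moments}(2), $x^{a,j}$ is an eigenvector with eigenvalue $Q_{1a}$. It therefore lies in $\cG_{n_a}$, where $\rho^{n_a}=Q_{1a}$. It is primitive by Lemma \ref{lm.moments}(4). Comparing crossing fourth moments with Proposition \ref{prop.structure} gives $Q_{ab}=q^{n_an_b}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.six}]
Assume (1), and apply Proposition \ref{prop.six} to $x^{a,j}=(X_k^{a,j})_k$. The integer $n_a$ is determined by $Q_{aa}$, so it does not depend on $\omega$. The kernels $f_k^{a,j}=P_{n_a}X_k^{a,j}$ satisfy the limits required in (2) along every free ultrafilter, and hence as $k\to\infty$.

For optimality, take $X_k^j=2^{-1/2}(I_q(f_k^{1,j})+I_q(f_k^{2,j}))$ with the kernels \eqref{eq.example}. The limit is $2^{-1/2}(S_{1,j}+S_{2,j})$. Its joint moments up to order $5$ are those of a $p$-Gaussian system with $p=(q+2q^2+q^4)/4$, but (2) fails.
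\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sums}]
Assume (1), and let $x_j=(X_k^j)_k$. The $x_j$ are centered and the $x_j^2-1$ are pairwise orthogonal, so Lemma \ref{lm.key} applies and $\Phi$ preserves $\cG_{\le d}$. The numbers $\lambda_n=\sum_{m\in N}\sigma_m^2q^{mn}$, formed with the $\sigma_m$ of the theorem, are distinct because $q>0$. Let $\pi_n$, for $n\in N$, be the Lagrange polynomials of degree $r-1$ with $\pi_n(\lambda_m)=\delta_{mn}$ on $N$. Put
\[
x^{n,j}=\sigma_n^{-1}\pi_n(\Phi)x_j\in\cG_{\le d},\qquad\text{so that}\qquad x_j=\sum_{n\in N}\sigma_nx^{n,j}.
\]
Each application of $\Phi$ inserts two letters and takes a weak limit. A joint moment of order at most $6$ of the $x^{n,j}$ is therefore a linear combination of iterated limits of moments of the $x_j$ of order at most $6(2r-1)$. By (1), we may compute it with $Z_j$ in place of $x_j$.

Realize the $S_{n,j}$ as primitives. Lemma \ref{lm.key} shows that the map $\Phi$ attached to $(Z_j)$ multiplies $S_{n,j}$ by $\lambda_n$, so the construction applied to $Z_j$ returns $S_{n,j}$. Thus $(x^{n,j})$ has the moments of $(S_{n,j})$ up to order $6$, and Proposition \ref{prop.six} gives $x^{n,j}\in\cP_n$. As $\omega$ was arbitrary, (2) holds with $f_k^{n,j}=\sigma_n^{-1}P_nX_k^j$.
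\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.limits}{\rm(b)}]
Realize $(Z_j)$ as a sequence $(x_j)$ in $\cG_{\le d}$. By invariance, the $x_j$ are centered and the $x_j^2-1$ are pairwise orthogonal. Lemma \ref{lm.key} gives $g_n=(P_nx_j)_j\in\cL_n$, with norm $\sigma_n$.

For $0<i<n\le d$, regard the bilinear form $(a,b)\mapsto\ip{a\otimes b}{P_nx_j}$ on $\cG_i\times\cG_{n-i}$ as an operator $B_j$. It is Hilbert--Schmidt, uniformly in $j$, by \eqref{eq.row}. Since $g_n\in\cL_n$, both $B_j$ and $B_j^*$ tend strongly to zero along $\omega$. By compactness, $\|B_j^*B_l\|$ and $\|B_jB_l^*\|$ tend to zero as $l\to\omega$, for each $j$.

Given $L$, we can therefore choose $L^2$ distinct indices, one after another, so that
\[
\|B_j^*B_l\|,\quad\|B_jB_l^*\|,\quad|\ip{P_nx_j}{P_nx_l}|,\quad\big|\|P_nx_j\|_2^2-\sigma_n^2\big|\ \le\ L^{-2}
\]
for all chosen $j\ne l$ and all $i,n$. Split them into blocks $J_1,\dots,J_L$ of size $L$, and put $x_s^{L}=L^{-1/2}\sum_{j\in J_s}x_j$. By invariance, $(x_s^L)_{s\le L}$ is distributed as $(Z_s)_{s\le L}$. The Cotlar--Stein lemma gives $\|\sum_{j\in J_s}B_j\|\le\sup_j\|B_j\|+1$, so the forms attached to $P_nx_s^L$ have norm $O(L^{-1/2})$. Hence the sequences $(P_nx_s^L)_L$, for $s\in\N$, define orthogonal selfadjoint elements of $\wt\cP_n$ of norm $\sigma_n$. Proposition \ref{prop.structure} identifies the distribution.
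\end{proof}

\begin{rem}\label{rem.sharp}
Let $s$ be a standard $q$-Gaussian variable, where now $-1<q\le1$. On real polynomials of degree at most $L$, consider $F\mapsto(\tau[F(s)^m])_{m=1}^{L+1}$. Its differential at $F(x)=x$ is the positive definite Hankel matrix of $s$, with rescaled rows. By the inverse function theorem, some $F(s)$ has the same first $L$ moments as $s$ and a different moment of order $L+1$. So for one variable no number of moments serves all finite chaos expansions. For $q=0$ or $q=1$, replacing one member $s$ of a $q$-Gaussian system by $F(s)$ preserves all joint moments up to order $L$, by freeness or independence. Theorem \ref{thm.six} therefore fails at these two values, with any fixed number in place of $6$.
\end{rem}

\section{Proof for infinite chaos expansions}\label{sec.infinite}

The top degree argument of Lemma \ref{lm.key} is no longer available, and the limit variables may have a component of infinite degree, that is, a component orthogonal to $\cG$. We first extend Lemma \ref{lm.wold}(2) to such components.

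Put $\cP_m'=\wt\cP_m\ominus\cP_m$. This space is orthogonal to $\cG_m$, because $\cG_m\ominus\cP_m$ is spanned by concatenations. A {\bf new word} is a word with letters in the spaces $\cP_m$ and $\cP_m'$, at least one of which is in some $\cP_m'$. By Proposition \ref{prop.structure}, new words span a dense subspace of $\wt\cG\ominus\cG$.

\begin{lm}\label{lm.mixing}
If $t\in\cL_n$ is selfadjoint and $n\ge1$, then $E(tbt)=\|t\|_2^2\,T_{q^n}b$ for all $b\in L^2(\cM)$.
\end{lm}

\begin{proof}
Both sides define bounded selfadjoint operators, and they agree on $\cG$. So it suffices to prove that $\ip{tb}{b't}=0$ for $b,b'\in L^2(\cM)\ominus\cG$. Put $\cK=\cF^\omega\ominus\cG$.

For $\xi\in\cF^\omega$, the map $f\mapsto c(f)^*\xi$ is Hilbert--Schmidt on $\cG_m$, by \eqref{eq.row}. An element $e\in\cP_m'$ is a sequence in $\cG_m$ that is weakly null along $\omega$, so $c(e)^*\xi=0$. Annihilation operators of letters in the $\cP_m$ preserve $\cK$. It follows that $c(v)^*\cK=0$ for each new word $v$.

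Let $\cK_L$ and $\cK_R$ be the closed spans of the spaces $c(v)\cK$ and $c_R(v)\cK$, over new words $v$. Then $\cK_L\perp\cK$. By Lemma \ref{lm.estimates}(3), $c(v)^*c_R(v')\xi=c_R(v')c(v)^*\xi=0$ for $\xi\in\cK$, so $\cK_L\perp\cK_R$.

By \eqref{eq.ccr}, $\cK\oplus\cK_L$ is invariant under left multiplication by each $\wt\cP_m$, and hence by $t$. Since $E(t)=0$, we have $tb\perp\cK$, and so $tb\in\cK_L$. Taking adjoints shows that $b't\in\cK_R$.
\end{proof}

Fix a von Neumann algebra $\cN$ with $\cA\subset\cN\subset\cM$, and put $\cH=L^2(\cN)$. Since $E(w(w')^*)=\ip{w}{w'}1$, the map $z\boxtimes w\mapsto zw$ embeds $\cH\boxtimes\cW$ isometrically in the Hilbert space ultrapower $\cH^\omega$. The ultrapower of an operator $A$ on $\cH$ is denoted by $\wt A$.

Let $(x_j)$ be a bounded selfadjoint sequence in $\cN$. For selfadjoint $t=(t_j)_j\in\cL_n$ with $n\ge1$, define a bounded selfadjoint operator on $\cH$ by
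\begin{equation}\label{eq.At}
A_tz=\wlim_{j\to\omega}x_jzt_j,\qquad\text{that is,}\qquad\ip{A_tz}{z'}=\ip{yz}{z't}.
\end{equation}
The unitary in Theorem \ref{thm.eight} will be an eigenvector of these operators.

\begin{lm}\label{lm.transfer}
Let $\rho=q^n$. Then $\wt A_t$ equals $A_t\boxtimes T_\rho$ on $\cH\boxtimes\cW$ and vanishes on its orthogonal complement. If $A_t\ne0$, then $A_t$ has an eigenvalue of modulus $\|A_t\|$ with finite dimensional eigenspace.
\end{lm}

\begin{proof}
We may assume $\|t\|_2=1$. For $z,z'\in\cN$, Lemma \ref{lm.mixing} and \eqref{eq.ultracontr} give
\[
\|z'tz^*\|_2^2=\tau[T_\rho((z')^*z')\,z^*z]\le C\|z\|_2^2\|z'\|_2^2.
\]
So for each $\xi\in L^2(\wt\cM)$, the form $\ip{\xi z}{z't}=\ip{\xi}{z'tz^*}$ defines an operator on $\cH$ of norm at most $C^{1/2}\|\xi\|_2$. This operator depends only on the projection of $\xi$ onto the closed span of $\cN t\cN$. For $\xi=atb$ it is $aT_\rho b$, where $a,b\in\cN$ act by left multiplication. Hence $A_t$ is a norm limit of sums of operators $aT_\rho b$.

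The subspace $\cH\boxtimes\cW$ reduces each $\wt a$, which acts on it as $a\boxtimes1$. The operator $\wt T_\rho$ is supported on $\wt\cG=\cG\boxtimes\cW$, where it equals $T_\rho\boxtimes T_\rho$. The first assertion thus holds for $aT_\rho b$, and by linearity and continuity for $A_t$.

Since $\cH=\cH\boxtimes\cW_0$, the norm of $\wt A_t$ on $\cH^\omega\ominus\cH$ is at most $|\rho|\|A_t\|$. Any orthonormal sequence in $\cH$ defines a vector in $\cH^\omega\ominus\cH$. So for $|\rho|<\gamma<1$, the spectral subspace of $|A_t|$ for $[\gamma\|A_t\|,\|A_t\|]$ is finite dimensional. The second assertion follows.
\end{proof}

\begin{prop}\label{prop.unitary}
Suppose that $E(y)=0$, that $E(y^2)=1$, and that $y$ is not orthogonal to $\wt\cG$. Suppose also that, for some real $p$,
\begin{equation}\label{eq.exchange}
\wt A_t(yz)=p\,y\,A_tz\qquad\text{for all }z\in\cH,\ t=t^*\in\cL_n,\ n\ge1.
\end{equation}
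Then $p=q^{n^2}$ for some $n\ge1$, and $y=ugu^*$ with a unitary $u\in\cN$ and a selfadjoint unit vector $g\in\cL_n$.
\end{prop}

\begin{proof}
Let $t\in\cL_n$ and $t'\in\cL_m$ be selfadjoint. Pair \eqref{eq.exchange} with $z't'$. By Lemma \ref{lm.transfer},
\[
p\ip{A_{t'}A_tz}{z'}=\ip{yz}{\wt A_t(z't')}=q^{mn}\ip{yz}{(A_tz')t'}=q^{mn}\ip{A_tA_{t'}z}{z'}.
\]
Thus $pA_{t'}A_t=q^{mn}A_tA_{t'}$. Taking $t'=t$ shows that $p=q^{n^2}$ whenever $A_t\ne0$. Some $A_t$ is nonzero, since otherwise $y$ would be orthogonal to every $\cA\cL_m\cA$, and so to $\wt\cG$ by Lemma \ref{lm.wold}(3). Therefore exactly one degree $n$ carries nonzero operators $A_t$, we have $p=q^{n^2}$, and these operators commute. Put $\rho=q^n$.

Fix a nonzero $A=A_{t_0}$. By Lemma \ref{lm.transfer}, the $A_t$ have a common unit eigenvector $u\in\cH$ with $Au=\lambda u$ and $|\lambda|=\|A\|$. By \eqref{eq.exchange}, $\wt A(yu)=\rho^n\lambda\,yu$. On $\cH\boxtimes\cW_m$ the norm of $\wt A$ is at most $|\rho|^m|\lambda|$, so
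\[
yu\in\bigoplus_{m\le n}\cH\boxtimes\cW_m.
\]
On the other hand, $yu$ is orthogonal to $\cN\cL_m\cN$ for $m<n$, because $E(y)=0$ and the $A_t$ vanish in those degrees. Lemma \ref{lm.wold}(3) now gives $yu\in\cH\boxtimes\cL_n$. Expand in a selfadjoint orthonormal basis $(t_\alpha)$ of $\cL_n$, and write $A_{t_\alpha}u=\lambda_\alpha u$. By \eqref{eq.At},
\[
yu=\sum_\alpha(A_{t_\alpha}u)\,t_\alpha=ug,\qquad g=\sum_\alpha\lambda_\alpha t_\alpha=g^*,\qquad\|g\|_2=\|yu\|_2=1.
\]

It remains to prove that $u$ is unitary. Let $\psi(b)=\ip{ub}{u}$ for $b\in\cN$. From $E(y^2)=1$ and Lemma \ref{lm.mixing},
\[
\psi(aa^*)=\|ua\|_2^2=\|yua\|_2^2=\|uga\|_2^2=\psi(T_\rho(aa^*))\qquad(a\in\cN).
\]
So $\psi=\psi\circ T_\rho$, and iterating with \eqref{eq.ultracontr} gives $\psi=\tau$. This means that $u^*u=1$. Since $\cN$ is finite, $u$ is a unitary of $\cN$.
\end{proof}

We now derive \eqref{eq.exchange} from each of the two moment hypotheses. The first argument is of van der Corput type.

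\begin{lm}\label{lm.eight}
If $(x_j)$ has the moments of a $p$-Gaussian system up to order $8$, then \eqref{eq.exchange} holds.
\end{lm}

\begin{proof}
By continuity we may take $z\in\cN$. Put $w_{lj}=x_lx_j-px_jx_l$ and
\[
D_j=A_t(x_jz)-px_jA_tz=\wlim_{l\to\omega}w_{lj}zt_l.
\]
The $D_j$ are uniformly bounded in operator norm, and we must show that $\|D_j\|_2\to0$. For $i\ne j$, Lemma \ref{lm.moments} gives
\[
\wlim_{l\to\omega}w_{li}w_{lj}^*=\Phi(x_ix_j)-p\Phi(x_i)x_j-px_i\Phi(x_j)+p^2x_i\Phi(1)x_j=0.
\]
So only diagonal terms survive in $\lim_{l\to\omega}\|\sum_{j\in J}D_j^*w_{lj}\|_2^2$, for any finite set $J$. Consequently
\[
\sum_{j\in J}\|D_j\|_2^2=\lim_{l\to\omega}\tau\Big[\sum_{j\in J}D_j^*w_{lj}\,zt_l\Big]\le C|J|^{1/2},
\]
with $C$ independent of $J$. For each $\delta>0$, only finitely many $j$ can therefore have $\|D_j\|_2\ge\delta$.
\end{proof}

\begin{lm}\label{lm.four}
Suppose that $\cH=\cG$ and $y\in\wt\cG$. If $(x_j)$ has the moments of a $q$-Gaussian system up to order $4$, then \eqref{eq.exchange} holds with $p=q$.
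\end{lm}

\begin{proof}
Work in the ultrapower for $\lim_{j\to\omega}\lim_{l\to\omega}\lim_{k\to\omega}$. Each $\xi\in\wt\cM$ has two copies there, $\xi^{(1)}=(\xi_j)$ and $\xi^{(2)}=(\xi_l)$. Let $\cK_{12}$ and $\cK_{21}$ be the closed spans of the products $\xi^{(1)}\eta^{(2)}$ and $\eta^{(2)}\xi^{(1)}$ respectively, over new words $\xi,\eta$. We claim that
\begin{equation}\label{eq.angle}
|\ip{\zeta}{\zeta'}|\le|q|\,\|\zeta\|_2\|\zeta'\|_2\qquad(\zeta\in\cK_{12},\ \zeta'\in\cK_{21}).
\end{equation}

Choose selfadjoint orthonormal bases of the $\cP_m$ and $\cP'_m$. The letters of the $\cP_m$, together with the first and second copies of the letters of the $\cP'_m$, are orthonormal primitives. They are thus mixed Gaussian. Define another form $\ip{\cdot}{\cdot}'$ on polynomials in these letters by changing to $1$ the weight of every crossing between a first copy and a second copy. This form is positive by Section \ref{sec.mixed}, and the change does not affect the Wick polynomials $\xi^{(1)}$ and $\eta^{(2)}$.

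Let $m,n\ge1$ be the total degrees of the letters of $\xi$ and of $\eta$ that come from the spaces $\cP'_i$. Products with different pairs $(m,n)$ are orthogonal. In the pairings that compute an inner product within $\cK_{12}$, or within $\cK_{21}$, no pair of first copies crosses a pair of second copies. Hence the two forms agree on such products. In the pairings for an inner product between $\cK_{12}$ and $\cK_{21}$, every pair of first copies crosses every pair of second copies. Hence there $\ip{\cdot}{\cdot}=q^{mn}\ip{\cdot}{\cdot}'$. The Cauchy--Schwarz inequality for $\ip{\cdot}{\cdot}'$ gives \eqref{eq.angle}.

Approximating one factor at a time by combinations of new words, we see that $y^{(1)}y^{(2)}\in\cK_{12}$ and $y^{(2)}y^{(1)}\in\cK_{21}$. By the moment hypothesis these are unit vectors with inner product $q$. By \eqref{eq.angle}, the projection of the second onto $\cK_{12}$ has norm at most $|q|$. It must therefore be $q$ times the first, so
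\[
y^{(2)}y^{(1)}-q\,y^{(1)}y^{(2)}\perp\cK_{12}.
\]
For $z\in\cA$ and a new word $\xi$, it follows that
\[
\ip{\wt A_t(yz)-q\,yA_tz}{\xi}=\ip{y^{(2)}y^{(1)}-q\,y^{(1)}y^{(2)}}{\xi^{(1)}(tz^*)^{(2)}}=0.
\]
Both $yz$ and $yA_tz$ lie in $\wt\cG\ominus\cG$, and $\wt A_t$ preserves this space by Lemma \ref{lm.transfer}. So \eqref{eq.exchange} holds for $z\in\cA$, and by continuity for $z\in\cG$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.eight}]
Assume (1), fix $\omega$, and let $x_j=(X_k^j)_k$. By \eqref{eq.noescape}, $(x_j)$ is bounded in $\cM$ and $y$ is not orthogonal to $\wt\cG$. Take $\cN=\cM$. Lemmas \ref{lm.moments} and \ref{lm.eight} and Proposition \ref{prop.unitary} give $p=q^{n^2}$ and $y=ugu^*$. The sequence $x_j'=u^*x_ju$ has the same moments as $(x_j)$, and its map $\Phi$ is $T_{q^n}$ on all of $\cM$, by Lemma \ref{lm.mixing}. By Lemma \ref{lm.moments}(2), $T_{q^n}x_j'=q^{n^2}x'_j$, so $x_j'\in\cG_n$. By Lemma \ref{lm.moments}(4), $x_j'\in\cP_n$.

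Suppose instead that $p=q$, that \eqref{eq.tight} holds, and that only the moments up to order $4$ are known to converge. Let $\cN$ be the von Neumann algebra generated by $\cA$, so that $\cH=\cG$. By \eqref{eq.tight}, $x_j\in\cM\cap\cG=\cN$ and $y\in\wt\cG$. Lemma \ref{lm.four} and Proposition \ref{prop.unitary} give $y=ugu^*$ with $n=1$. By Lemma \ref{lm.moments}(1), the centered unit vectors $x'_j=u^*x_ju$ satisfy $\ip{T_qx_j'}{x_j'}=q$. This forces $x_j'\in\cG_1=\cP_1$.

In both cases it remains to choose unitaries that do not depend on $\omega$. The integer $n$ is determined by $p$. For selfadjoint $Y\in\Gamma_q$ put
\[
\delta(Y)=\|Y-P_nY\|_2+\varepsilon(P_nY),\qquad \delta_k=\inf_U\sum_j2^{-j}\min\{1,\delta(U^*X_k^jU)\},
\]
where $U$ runs over the unitaries of $\Gamma_q$. Lifting $u$ to a sequence of unitaries shows that $\delta_k\to0$ along $\omega$. As $\omega$ was arbitrary, $\delta_k\to0$. Choose $U_k$ attaining the infimum to within $1/k$, and put $f_k^j=P_n(U_k^*X_k^jU_k)$. Then $\|X_k^j-U_kI_q(f_k^j)U_k^*\|_2\to0$. The kernels are asymptotically orthonormal because the second moments converge, and their contractions tend to zero by Lemma \ref{lm.estimates}. This proves (2).
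\end{proof}

\end{document}
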